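\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sbar}{{\bar s}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bu}{\boldsymbol{u}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

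\title{Consistency of Partially-Trained Three-Layer Neural Networks\\ in the Feature-Learning Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field theory describes how wide neural networks learn features, but its guarantees on the population risk of noiseless training typically assume that the dynamics converges or that the target has a special form. In this work, we remove both assumptions for three-layer networks with a random, untrained ReLU first layer under the maximal-update scaling. We prove that early-stopped gradient flow, with no penalty and no injected noise, attains the Bayes risk as the sample size and the two widths grow at arbitrary relative rates. With ReLU neurons and fixed output weights, this holds for every distribution with inputs in the unit cube and bounded nonnegative labels. With both upper layers trained and a leaky activation, it holds for every input density and all bounded labels, with a logarithmic rate in time when the density is bounded and the target is Lipschitz. The proofs use the fact that each neuron moves in a Sobolev space. This allows the network to be perturbed locally in the input at a cost that is linear in the distance it has traveled.
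\end{abstract}

\section{Introduction}
Neural networks (NNs) trained by gradient methods often predict well on new data, although their training objective is non-convex and carries no explicit penalty. The most basic guarantee one can ask of such a procedure is \emph{consistency}: as the sample grows, the risk of the trained model should approach the Bayes risk. For wide NNs in the \emph{Neural Tangent Kernel (NTK)} regime \citep{jacot2018}, this is known, because training reduces to a kernel method. The \emph{mean-field (MF)} and \emph{maximal-update ($\mu$P)} scalings \citep{mei2018, chizat2018, yang2021} go beyond that reduction. Under them, the neurons move by amounts that do not vanish with the width, the tangent kernel changes, and much less is known about what is eventually learned.

We study this question for the \emph{partially-trained three-layer (P-3L) NN},
\begin{equation}\label{eq:model}
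f(x)=\frac1{m_2}\sum_{i=1}^{m_2}a_i\,\sigma\big(h_i(x)\big),\qquad
h_i(x)=\frac1{\sqrt{m_1}}\sum_{j=1}^{m_1}W_{ij}\max\{z_j\cdot(x,1),\,0\},
\end{equation}
in which the $z_j$ are random and frozen. \citet{chen2026} describe the infinite-width limit of such models by treating each pre-activation $h_i$ as a point in a function space; \eqref{eq:model} is their case $\alpha=1/2$. They prove that gradient flow (GF) drives the \emph{training} loss to zero at a linear rate, and they bound the Rademacher complexity of the functions it reaches. These two results do not combine into a guarantee on the risk. The convergence theorem needs initial output weights above a threshold that grows with the training set, and the complexity bound deteriorates with the least eigenvalue of the Gram matrix. The lack of an a priori generalization guarantee is the first limitation that those authors list.

The obstacle is a loss of compactness. For a general target the neurons must travel infinitely far, and on the way they may oscillate on finer and finer scales. The gradient sees the residual only after it has been multiplied by $\sigma'(h_i)$ and smoothed. It could therefore tend to zero while the residual stays large.

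In this work, we show that this does not happen. Starting from one fixed law of the initial weights, which is not tuned to the sample size, the target or the accuracy, early-stopped GF on \eqref{eq:model} reaches the Bayes risk.

\subsection{Related works}
\paragraph{Population risk of noiseless MF training.}
\citet{chizat2018} show that \emph{if} the MF flow of a two-layer NN converges, then its limit is a global minimizer. \citet{wojtowytsch2020} and \citet{pham2021} prove results of this type for two-layer ReLU NNs and for three-layer NNs, under convergence hypotheses of their own. The recent extension by \citet{petit2026} is also conditional. \citet{chizat2026} obtain polynomial rates for two-layer ReLU NNs that start close to a smooth target. Global convergence without such hypotheses is known once Langevin noise and a penalty are added \citep{mei2018, nitanda2022, chizat2022}. We use neither, and we assume nothing about the trajectory.

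\paragraph{Consistency of trained NNs.}
\citet{ji2021} prove that early-stopped shallow ReLU classifiers are consistent, and \citet{kuzborskij2022} obtain optimal rates for Lipschitz regression. Both works stay in the NTK regime. \citet{drews2023} prove universal consistency for deep NNs through an argument in which the useful features are already present at initialization. In our setting, the tangent kernel is free to change by an amount of order one or more.

\paragraph{Feature learning in three-layer NNs.}
The training loss of P-3L NNs is studied by \citet{chen2022, chen2026}, and \citet{chen2024} extends their function spaces to any depth. Risk guarantees for three-layer NNs that learn features have been proved for structured targets, such as ball indicators \citep{safran2022}, a particular radial function \citep{ren2023} and hierarchical functions under layer-wise training \citep{nichani2023}. Those results give polynomial bounds for special problems. Ours are asymptotic and cover arbitrary targets.

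\paragraph{Earlier ideas used in the proofs.}
From \citet{chen2026} we take the view of a neuron as a Gaussian process plus a displacement in a reproducing kernel Hilbert space (RKHS), with the displacement controlled by the decay of the loss. The slow growth of norms along GF is exploited by \citet{wojtowytsche2020}. Deriving a contradiction from a positive mass of escaping neurons goes back to \citet{chizat2018}, and the use of a leaky slope to retain correlation with a fixed direction appears in \citet{brutzkus2018}. Section~\ref{sec:leaky} uses adaptive dyadic partitions in the tradition of Calder\'on--Zygmund and of \citet{birman1967}.

\subsection{Our contributions}
We let the sample size $n$ and the widths $m_1,m_2$ tend to infinity with no relation between them, and prove the following.
\begin{itemize}
\item With ReLU neurons and fixed output weights, GF stopped at any time $T_n\to\infty$ with $T_n=o(n)$ is \emph{universally consistent} for bounded nonnegative labels. The input distribution on the cube and the regression function are arbitrary. Signed labels are covered by adding a constant to them.
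\item With both $W$ and $a$ trained, consistency holds for all bounded labels and every input distribution with a density. The activation may be leaky ReLU, or tanh plus a linear term.
\item In both cases the risk comes within $\epsilon$ of the Bayes risk at a time that does not grow with $n$, $m_1$ or $m_2$. In the second case, the limiting excess risk at time $t$ is $O((\log t)^{-c})$ for Lipschitz targets and bounded densities.
\end{itemize}
To our knowledge, these are the first consistency guarantees for arbitrary targets that apply to noiseless, unregularized training of a three-layer NN under $\mu$P. Table~\ref{tab:summary} lists their assumptions.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Results & Examples of $\sigma$ & Trained & Inputs & Labels\\ \hline
Theorems~\ref{thm:relu}, \ref{thm:cons}(a) & ReLU, leaky ReLU & $W$ & any distribution & $[0,Y]$\\ \hline
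Theorems~\ref{thm:leaky}, \ref{thm:cons}(b) & leaky ReLU, tanh $+$ linear & $W$, $a$ & any density & $[-Y,Y]$\\ \hline
\end{tabular}
\caption{The two settings in which we prove convergence to the Bayes risk.}
\label{tab:summary}
\end{table}

\section{Problem setup}
Let $\X=[0,1]^d$ and $Y\ge1$. Let $\D$ be a distribution on $\X\times[-Y,Y]$, with input marginal $P$ and regression function $f^*(x)=\EE[y\,|\,x]$. The risk, the Bayes risk and the excess risk are
\[
\Risk(f)=\tfrac12\EE_\D(f(x)-y)^2,\qquad \Risk^*=\Risk(f^*),\qquad
\Exc(f)=\Risk(f)-\Risk^*=\tfrac12\|f-f^*\|_P^2 ,
\]
where $\|\cdot\|_P$ and $\langle\cdot,\cdot\rangle_P$ refer to $L^2(P)$. We observe an i.i.d.\ sample $(x_k,y_k)_{k\le n}$, with empirical measure $\D_n$ and empirical inner product $\langle\cdot,\cdot\rangle_n$. In \eqref{eq:model} we write $h_i=W_i\cdot\Phi$, where $\Phi_j(x)=m_1^{-1/2}\max\{z_j\cdot(x,1),0\}$. The following is assumed throughout.

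\begin{assumption}\label{ass:basic}
At initialization, $z_j\sim\mathcal N(0,I_{d+1})$, $W_{ij}\sim\mathcal N(0,1)$ and $a_i\sim\rho_a$, independently of each other and of the sample. The law $\rho_a$ is symmetric and compactly supported, with $a_{\max}:=\max\operatorname{supp}\rho_a>0$. The activation $\sigma$ is continuous with $\sigma(0)=0$, and it is $C^1$ on $\R\setminus\{0\}$ with $0\le\sigma'\le1$.
\end{assumption}

Let $e_t=(f_t(x_k)-y_k)_{k\le n}$ be the residual and $L_t=\frac12\langle e_t,e_t\rangle_n$ the training loss. With the learning rates of \citet{chen2026}, GF reads
\begin{equation}\label{eq:gf}
\dot a_{i,t}=-\beta_a\langle e_t,\sigma(h_{i,t})\rangle_n,\qquad
\dot W_{i,t}=-a_{i,t}\langle e_t,\sigma'_{i,t}\Phi\rangle_n ,
\end{equation}
where $\beta_a\ge0$ is fixed. The $k$th entry of $\sigma'_{i,t}$ is $\sigma'(h_{i,t}(x_k))$ if $h_{i,t}(x_k)\ne0$, and any number in $[0,1]$ otherwise. A \emph{solution} is a locally absolutely continuous curve that satisfies \eqref{eq:gf} for a.e.\ $t$. Our results hold for all solutions, so uniqueness is not needed.

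On the set of times where $h_{i,t}(x_k)=0$, the time derivatives of $h_{i,t}(x_k)$ and of $\sigma(h_{i,t}(x_k))$ both vanish a.e. Hence the chain rule holds for a.e.\ $t$. Writing $\av$ for the average over $i\le m_2$, it gives
\begin{equation}\label{eq:energy}
V_t^2:=-\dot L_t=\av\big(|\dot W_{i,t}|^2+\beta_a^{-1}\dot a_{i,t}^2\big),
\end{equation}
without the last term if $\beta_a=0$. We call $V_t\ge0$ the \emph{speed} and $\ell_t=\int_0^tV_{t'}\,dt'$ the \emph{path length}. Put $A_t=(\av a_{i,t}^2)^{1/2}$ and $R_t=(\av|W_{i,t}-W_{i,0}|^2)^{1/2}$. For $t'\le t$,
\begin{equation}\label{eq:length}
R_t\le\ell_t,\qquad |A_t-A_0|\le\sqrt{\beta_a}\,\ell_t,\qquad
\ell_t-\ell_{t'}\le\sqrt{(t-t')(L_{t'}-L_t)} .
\end{equation}
The right-hand side of \eqref{eq:gf} is upper semicontinuous with compact convex values, so local solutions exist \citep[Chapter 2]{aubin1984}. By \eqref{eq:length}, they extend to all $t\ge0$.

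\subsection{Additional notations}
We write $\Con$ for the continuous functions on $\X$ with the norm $\|\cdot\|_\infty$, and $\|\cdot\|_{1/2}$ for the H\"older norm of exponent $1/2$ (including the supremum). The Lebesgue measure of a set $F$ is $|F|$, and integrals with no measure indicated are Lebesgue integrals over $\X$.

Limits are taken as $n\to\infty$ along arbitrary sequences $m_1(n),m_2(n)\to\infty$. ``W.h.p.'' means with probability tending to one, simultaneously for all solutions. For a fixed horizon $T$ and fixed auxiliary parameters, $o(1)$ denotes a quantity that tends to zero in probability, uniformly over $t\le T$ and over solutions. Positive constants $C,c$ may depend on $d,Y,\sigma,\rho_a,\beta_a$. Constants $C_\D,c_\D$ may also depend on $\D$, and exponents $C_d,c_d$ depend only on $d$. \emph{None of these constants depends on $T$.}

\section{Towards a Risk Bound on Functional Space}
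As $m_1\to\infty$, the kernel $\G^{m_1}(x,x')=\Phi(x)\cdot\Phi(x')$ tends to
\begin{equation}\label{eq:kernel}
\G(x,x')=\frac{|(x,1)|\,|(x',1)|}{2\pi}\big(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big)\ \ge\ \frac1{2\pi},
\end{equation}
where $\vartheta\in[0,\pi/2]$ is the angle between $(x,1)$ and $(x',1)$. Let $\Hil$ be the RKHS of $\G$, and set
\[
s=(d+3)/2,\qquad \sbar=\lfloor s\rfloor+1 .
\]
By homogeneity, $\G$ is a constant multiple of the kernel obtained from $z$ uniform on the sphere. Its RKHS is therefore known; see also \citet{bach2017} for the underlying eigenvalue computation.

\begin{lemma}[{\citealp[Theorems 2.3 and 2.5]{liu2025}}]\label{lem:sobolev}
$\Hil$ equals the Sobolev space $H^s(\X)$, with equivalent norms.
\end{lemma}

Thus $\Hil$ contains all smooth functions. Since $s>d/2$, its closed balls are compact in $\Con$, and it is an algebra:
\begin{equation}\label{eq:algebra}
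\|uv\|_\Hil\le C\|u\|_\Hil\|v\|_\Hil .
\end{equation}
For a family $\bphi=(\phi_i)_{i\le m_2}$ in $\Hil$, we write $\|\bphi\|_\Hil=(\av\|\phi_i\|_\Hil^2)^{1/2}$.

We do not construct a limiting dynamics, which would be delicate for ReLU. Instead, we represent the finite network in the limiting function space at each time.

\begin{lemma}[Neurons in functional space]\label{lem:neurons}
One can construct i.i.d.\ Gaussian processes $g_i\sim\mathcal{GP}(0,\G)$, independent of $(a_{i,0})_i$ and with $\EE\|g_i\|_{1/2}^2<\infty$, and functions $v_{i,t}\in\Hil$ with $\|v_{i,t}\|_\Hil\le|W_{i,t}-W_{i,0}|$, such that:
\begin{itemize}
\item[(a)] $\av\|h_{i,0}-g_i\|_{1/2}^2=o(1)$ and $\|h_{i,t}-h_{i,0}-v_{i,t}\|_\infty\le\zeta|W_{i,t}-W_{i,0}|$, where $\zeta:=\|\G^{m_1}-\G\|_\infty^{1/2}=o(1)$.
\item[(b)] W.h.p., for all $t\ge0$,
\[
L_t\le Y^2,\qquad \av\|h_{i,t}-h_{i,0}\|_\infty^2\le CR_t^2,\qquad \|f_t\|_{1/2}\le CA_t(1+R_t).
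\]
\item[(c)] $\|f_0\|_\infty=o(1)$ and $L_t=\Risk(f_t)+o(1)$. Moreover, $\langle e_t,u\rangle_n=\langle f_t-f^*,u\rangle_P+o(1)$ uniformly over $u$ in any fixed compact subset of $\Con$.
\end{itemize}
\end{lemma}

\begin{lemma}[Test directions, I]\label{lem:test}
For a.e.\ $t\le T$, uniformly over families $\bphi$,
\[
\big|\big\langle e_t,\ \av a_{i,t}\sigma'_{i,t}\phi_i\big\rangle_n\big|\le\|\bphi\|_\Hil\,\big(V_t+o(1)\big).
\]
\end{lemma}

Appendix~\ref{app:neurons} contains both proofs. To see how Lemma~\ref{lem:test} will be used, note that \eqref{eq:length} and the convergence of $L_t$ give $\ell_t^2/t\to0$ as $t\to\infty$. The time average of $(1+\ell_t)V_t$ therefore tends to zero. So we can afford any test direction with
\begin{equation}\label{eq:budget}
\|\bphi\|_\Hil\le K(1+\ell_t),
\end{equation}
however large the constant $K$ is, whereas a higher power of $\ell_t$ would give no information. The next two sections construct directions within this budget.

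\section{Neurons that Stay Active: $\beta_a=0$}\label{sec:relu}
\begin{assumption}\label{ass:relu}
$\sigma(u)=\max\{u,\kappa u\}$ for some $\kappa\in[0,1)$, $\beta_a=0$, and $y\ge0$ almost surely.
\end{assumption}

\subsection{Local rescaling}
Multiplying all pre-activations by one positive function multiplies the output by that function. A neuron of a two-layer NN is affine and cannot move in this way. A neuron of a P-3L NN can, and by \eqref{eq:algebra} the cost obeys \eqref{eq:budget}.

\begin{lemma}[Local rescaling]\label{lem:rescale}
Suppose Assumption~\ref{ass:relu} holds and $\delta\in(0,1)$. For a.e.\ $t\le T$, uniformly over $\psi$ in bounded subsets of $\Hil$,
\[
|\langle e_t,\psi f_t\rangle_n|\le C\|\psi\|_\Hil(\delta^{-2\sbar}+\ell_t)V_t+C\delta\|\psi\|_\infty+o(1).
\]
\end{lemma}

Informally, if the residual $r=f_t-f^*$ is orthogonal to $\psi f_t$, then $\langle r,\psi f^*\rangle_P=-\int\psi r^2\,dP$. When $f^*\ge0$, the local averages of $r$ are thus nonpositive, no matter how $r$ oscillates. We apply this to
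\begin{equation}\label{eq:U}
U_t(x)=-\int_0^t\langle e_{t'},\G^{m_1}(x,\cdot)\rangle_n\,dt' .
\end{equation}
By \eqref{eq:gf}, a neuron that has been positive on all of $\X$ up to time $t$ satisfies $h_{i,t}=h_{i,0}+a_iU_t$.

\begin{lemma}[Upward drift]\label{lem:drift}
Suppose Assumption~\ref{ass:relu} holds, and let $c_1=1/(2\pi(Y+1))$. For every $\epsilon>0$ there is $K\in(0,\infty)$ such that, for every $T$, w.h.p.,
\[
\dot U_t(x)\ge c_1\big(\Exc(f_t)-\epsilon\big)-K(1+\ell_t)V_t\qquad\text{for a.e.\ $t\le T$ and all $x\in\X$.}
\]
If $f^*$ is $1$-Lipschitz, then $K$ can be chosen independently of $\D$.
\end{lemma}

We prove Lemmas~\ref{lem:rescale} and \ref{lem:drift} in Appendix~\ref{app:drift}.

\subsection{Convergence to the Bayes risk}
Suppose that the excess risk stayed bounded away from zero. Then $U_t$ would be bounded below and would eventually grow linearly in $t$, at every input. The Gaussian initialization places a positive fraction of the neurons above any given level. Those with $a_i>0$ would never switch off, and would move at a linear speed. This is incompatible with $\ell_t=O(\sqrt t)$. Appendix~\ref{app:relu} carries out this argument on a finite horizon, which gives:

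\begin{theorem}[Convergence of the risk, $\beta_a=0$]\label{thm:relu}
Suppose Assumptions~\ref{ass:basic} and \ref{ass:relu} hold. For every $\epsilon>0$ there is $T_\epsilon<\infty$ such that, for every fixed $t\ge T_\epsilon$, w.h.p.\ $\Exc(f_t)\le\epsilon$. One value of $T_\epsilon$ works for all such distributions with a $1$-Lipschitz regression function.
\end{theorem}

\section{Neurons as Piecewise Polynomials: $\beta_a>0$}\label{sec:leaky}
When the output layer is trained, a large initial value no longer keeps a neuron active, since $a_i$ responds in proportion to it. We give a different argument under the following assumptions.

\begin{assumption}\label{ass:leaky}
On $\R\setminus\{0\}$, $\sigma$ is smooth, $\sigma'\ge\kappa>0$, and $u^j\sigma^{(j+1)}(u)$ is bounded for each $j\ge1$.
\end{assumption}
\begin{assumption}\label{ass:density}
$\beta_a>0$, and $P$ has a Lebesgue density.
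\end{assumption}

Assumption~\ref{ass:leaky} holds for $\sigma(u)=\kappa u+(1-\kappa)\sigma_0(u)$ with any $\kappa\in(0,1)$, where $\sigma_0$ is ReLU, ELU, tanh or softplus minus $\log2$.

With $r=f_t-f^*$, we have $\|r\|_P^2=\langle r,f_t\rangle_P-\langle r,f^*\rangle_P$. The gradient in $a$ controls the first term. For the second, we would like to take $\phi_i$ proportional to $f^*/\sigma'(h_{i,t})$ in Lemma~\ref{lem:test}. This function need not lie in $\Hil$. Mollifying it at the scale $1/\ell_t$, on which $v_{i,t}$ may vary, only gives a bound of order $\ell_t^s$ on its norm. We show that a substitute exists within the budget \eqref{eq:budget}.

\subsection{Removing the rough part of a neuron}
The sample paths $g_i$ are not in $\Hil$. Smoothing them to a fixed accuracy is not enough here, because the error is multiplied by output weights that may diverge. We need an error that is small \emph{relative to the neuron}. This is possible because a displacement can cancel only those frequencies of $g$ that its own norm pays for.

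\begin{lemma}[Relative approximation]\label{lem:gauss}
Let $g\sim\mathcal{GP}(0,\G)$ and $\tau\in(0,1/2)$. There is a random variable $Z_\tau(g)$ with $\EE Z_\tau(g)^2\le C\tau^{-C_d}$ such that, almost surely, for every $v\in\Hil$ there are $u\in\Hil$ and $\mu>0$ with
\[
\|u\|_\Hil\le C\tau^{-C_d}\big(Z_\tau(g)+\|v\|_\Hil\big),\qquad
\int|g+v-u|\le\tau\mu,\qquad
\big|\{|g+v|\le\mu\}\big|\le2\tau .
\]
In particular, almost surely, $|\{g+v=0\}|=0$ for all $v\in\Hil$.
\end{lemma}

The proof is in Appendix~\ref{app:gauss}. The last assertion also prevents the activation patterns from fitting the label noise, which yields a population version of Lemma~\ref{lem:test} (Appendix~\ref{app:pop}).

\begin{lemma}[Test directions, II]\label{lem:pop}
Suppose Assumption~\ref{ass:density} holds. For a.e.\ $t\le T$, uniformly over families $\bphi$,
\[
\big|\big\langle f_t-f^*,\ \av a_{i,t}\sigma'(g_i+v_{i,t})\phi_i\big\rangle_P\big|\le\|\bphi\|_\Hil\,\big(V_t+o(1)\big).
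\]
\end{lemma}

\subsection{Dividing by the slope at linear cost}
We subdivide $\X$ until $u$ is close to a polynomial on each cube, relative to its size on that cube. A polynomial of bounded degree is relatively small only on a small part of a cube, whatever its coefficients. On the remaining part, $1/\sigma'(u)$ is close to a function that is smooth at the scale of the cube.

\begin{lemma}[Adapted cubes]\label{lem:cubes}
Suppose Assumption~\ref{ass:leaky} holds, $u\in\Hil$ and $\theta\in(0,1/8)$. There are a family $\Q$ of disjoint dyadic cubes, numbers $b_Q>0$, and smooth functions $\chi_Q,\varphi_Q$ supported in the interior of $Q$, with $0\le\chi_Q\le1$ and $0\le\varphi_Q\le\chi_Q/\kappa$, such that:
\begin{itemize}
\item[(i)] $|u|\le\sum_{Q\in\Q}b_Q\one_Q$ a.e.
\item[(ii)] $\int(\one_Q-\chi_Q)\le C\theta^{1/\sbar}|Q|$.
\item[(iii)] $|\sigma'(h)\varphi_Q(x)-\chi_Q(x)|\le C\big(\theta+|h-u(x)|/(\theta b_Q)\big)$ for all $x\in Q$ and all real $h\ne0$.
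\item[(iv)] If $0\le\tilde b_Q\le b_Q$, then $\sum_Q\tilde b_Q\chi_Q$ and $\sum_Q\tilde b_Q\varphi_Q$ lie in $\Hil$, with norms at most $C\theta^{-\sbar-2}\|u\|_\Hil$.
\end{itemize}
\end{lemma}

Different neurons produce cubes of very different sizes. We combine them from coarse to fine, and stop at each point once their total amplitude reaches a threshold. Where the threshold is never reached, the output $f$ is small, and there the lower bound on $\sigma'$ suffices.

\begin{lemma}[Producing the constant function]\label{lem:synth}
Suppose Assumption~\ref{ass:leaky} holds, $\delta\in(0,1/4)$ and $\tau=\delta^{2\sbar+2}$. Almost surely, the following holds for all $v_i\in\Hil$ and $a_i\in\R$ with $A=(\av a_i^2)^{1/2}>0$. Put $h_i=g_i+v_i$ and $f=\av a_i\sigma(h_i)$. There are a family $\bphi$ and a function $\omega^\circ:\X\to[\kappa,1]$, equal to $1$ on $\{|f|>2\delta\}$, such that $\omega=\av a_i\sigma'(h_i)\phi_i$ satisfies $0\le\omega\le C$ a.e.\ and
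\[
\int|\omega-\omega^\circ|\le C\delta^2,\qquad
\|\bphi\|_\Hil\le C\delta^{-C_d}\Big(\big(\av Z_\tau(g_i)^2\big)^{1/2}+\|\bv\|_\Hil\Big)+\frac CA .
\]
\end{lemma}

These two lemmas are established in Appendices~\ref{app:cubes} and \ref{app:synth}.

\subsection{Convergence to the Bayes risk}
We multiply the direction of Lemma~\ref{lem:synth} by a smooth approximation of $f^*$ and apply Lemma~\ref{lem:pop}. This shows that $(1+\ell_t)V_t\ge\nu$ for some $\nu>0$ as long as the excess risk exceeds $\epsilon$. During that time the path length grows at least like $\sqrt t$, and the loss decreases by at least $\nu\log(1+\ell_t)$. Since the loss is nonnegative, this can last only for a bounded time. The details are in Appendix~\ref{app:leaky}.

\begin{theorem}[Convergence of the risk, $\beta_a>0$]\label{thm:leaky}
Suppose Assumptions~\ref{ass:basic}, \ref{ass:leaky} and \ref{ass:density} hold. For every $\epsilon>0$ there is $T_\epsilon<\infty$ such that, for every fixed $t\ge T_\epsilon$, w.h.p.\ $\Exc(f_t)\le\epsilon$. If the density of $P$ is bounded and $f^*$ is Lipschitz, then for every fixed $t\ge2$, w.h.p.,
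\[
\Exc(f_t)\le C_\D\,(\log t)^{-c_d}.
\]
\end{theorem}

\section{Consistency of Early Stopping}
The time $T_\epsilon$ depends on the unknown distribution, but the learner does not need to know it. The training loss is monotone, so it is enough to stop before the generalization gap opens. Let $\clip f$ be the truncation of $f$ to $[-Y,Y]$. Our main result, proved in Appendix~\ref{app:cons}, is the following.

\begin{theorem}[Consistency]\label{thm:cons}
Suppose Assumption~\ref{ass:basic} holds, and let $m_1,m_2,T_n\to\infty$ as $n\to\infty$. Suppose that either
\begin{itemize}
\item[(a)] Assumption~\ref{ass:relu} holds and $T_n=o(n)$, or
\item[(b)] Assumptions~\ref{ass:leaky} and \ref{ass:density} hold and $T_n=o(n^{1/(2d+2)})$.
\end{itemize}
Then $\Risk(\clip f_{T_n})\to\Risk^*$ in probability.
\end{theorem}

For labels in $\{0,1\}$, part (a) and the plug-in inequality \citep[Theorem 2.2]{devroye1996} show that thresholding the trained ReLU network at $1/2$ attains the Bayes classification error, for every distribution on $\X\times\{0,1\}$.

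\begin{remark}
The widths may grow arbitrarily faster than $n$. Hence, if the predictor $f_{T_n}$ has an infinite-width limit in probability for each $n$, these MF predictors are consistent as well. The widths may also grow arbitrarily slowly.
\end{remark}

\begin{remark}
Suppose that $f^*$ does not agree $P$-a.e.\ with a $1/2$-H\"older function, for instance because it has a jump. H\"older balls are compact, so Theorem~\ref{thm:cons} forces $\|f_{T_n}\|_{1/2}\to\infty$. By Lemma~\ref{lem:neurons}(b), $A_{T_n}+R_{T_n}\to\infty$ in probability. The theorem thus covers trajectories that neither stay near their initialization nor remain bounded.
\end{remark}

\section{Conclusions and Limitations}
We proved that P-3L NNs trained by plain GF in the feature-learning regime learn arbitrary regression functions. The frozen first layer lets each neuron move in a Sobolev algebra. As a result, useful perturbations of the output cost only a constant times the path length, and the dissipation of the loss is just enough to control perturbations of that size.

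Several questions remain open. Our guarantees are asymptotic in $n$ and the widths, and our rate in time is only logarithmic. We do not know whether a polynomial rate holds, and we claim no statistical advantage over kernel methods. The two settings leave out ReLU with trained output weights, as well as saturating activations such as pure tanh. Finally, we treat continuous time, and both proofs rely on the first layer being frozen.

\appendix

\section{Proofs of Lemmas~\ref{lem:neurons} and \ref{lem:test}}\label{app:neurons}
We may take the $z_j$ from one infinite sequence $z$. Put $\Lambda^2=m_1^{-1}\sum_j|z_j|^2$. The strong law of large numbers (LLN), in $\R$ and in the continuous functions on $\X^2$, gives $\Lambda^2\to d+1$ and $\zeta\to0$ almost surely. We have $|\Phi(x)|\le\sqrt{d+1}\,\Lambda$ and $|\Phi(x)-\Phi(x')|\le\Lambda|x-x'|$. Hence, w.h.p.,
\begin{equation}\label{eq:features}
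\|w\cdot\Phi\|_{1/2}\le C|w|\qquad\text{for all }w\in\R^{m_1}.
\end{equation}

\paragraph{The displacements.}
The sets $\{w\cdot\Phi:|w|\le1\}$ and $\{u:\|u\|_\Hil\le1\}$ are compact and convex in $\Con$. At a signed measure $\nu$, their support functions are $(\iint\G^{m_1}d\nu\,d\nu)^{1/2}$ and $(\iint\G\,d\nu\,d\nu)^{1/2}$. These differ by at most $\zeta\|\nu\|_{\rm TV}$. By the Hahn--Banach theorem, every element of either set is within $\zeta$ of the other set in $\|\cdot\|_\infty$. Rescaling gives the functions $v_{i,t}$.

\paragraph{The initial neurons.}
Given $z$, the $h_{i,0}$ are i.i.d.\ centered Gaussian processes with covariance $\G^{m_1}$. By the Kolmogorov continuity theorem, their $3/4$-H\"older norms have conditional fourth moments at most $C\Lambda^4$. Consider the closure of the smooth functions under $\|\cdot\|_{1/2}$. This space is separable, and $3/4$-H\"older balls are compact in it. For a.e.\ $z$, the conditional laws are therefore tight on this space, with uniformly integrable second moments, and their covariances converge to $\G$. So they converge to $\mathcal{GP}(0,\G)$ in the $2$-Wasserstein distance. Draw $g_i$ from an optimal coupling given $(z,h_{i,0})$, independently over $i$. Markov's inequality completes the proof of (a).

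\paragraph{Parts (b) and (c).}
The functions $a_{i,0}\sigma(g_i)$ are i.i.d.\ and centered. The LLN in $\Con$ and (a) give $\|f_0\|_\infty=o(1)$, so w.h.p.\ $L_t\le L_0\le Y^2$. Similarly, w.h.p.\ $\av\|h_{i,0}\|_{1/2}^2\le C$. The rest of (b) follows from \eqref{eq:features}, the bound $\|\sigma(h)\|_{1/2}\le\|h\|_{1/2}$ and the Cauchy--Schwarz inequality. By (b) and \eqref{eq:length}, w.h.p.\ all $f_t$ with $t\le T$ lie in one fixed compact subset of $\Con$. The weak convergence $\D_n\to\D$ is uniform over compact sets of continuous integrands, which gives (c).

\paragraph{Lemma~\ref{lem:test}.}
Choose $w_i$ with $|w_i|\le\|\phi_i\|_\Hil$ and $\|w_i\cdot\Phi-\phi_i\|_\infty\le\zeta\|\phi_i\|_\Hil$. By \eqref{eq:gf},
\[
\big\langle e_t,\av a_{i,t}\sigma'_{i,t}\,w_i\cdot\Phi\big\rangle_n=-\av\dot W_{i,t}\cdot w_i ,
\]
and by \eqref{eq:energy} this is at most $V_t\|\bphi\|_\Hil$ in absolute value. Replacing $w_i\cdot\Phi$ by $\phi_i$ changes the left-hand side by at most $\sqrt{2L_0}\,A_t\,\zeta\,\|\bphi\|_\Hil$. \qed

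\section{Proofs of Lemmas~\ref{lem:rescale} and \ref{lem:drift}}\label{app:drift}
\paragraph{Lemma~\ref{lem:rescale}.}
Extend $g_i$ to $\R^d$ by composing it with the projection onto $\X$, and mollify it at the scale $\delta^2$. The result $g_i^\delta$ satisfies
\[
\|g_i^\delta-g_i\|_\infty\le C\delta\|g_i\|_{1/2},\qquad \|g_i^\delta\|_\Hil\le C\delta^{-2\sbar}\|g_i\|_{1/2}.
\]
Take $\phi_i=\psi\,(g_i^\delta+v_{i,t})$. By \eqref{eq:algebra}, \eqref{eq:length} and the LLN, w.h.p.\ $\|\bphi\|_\Hil\le C\|\psi\|_\Hil(\delta^{-2\sbar}+\ell_t)$. Homogeneity gives $\sigma'_{i,t}h_{i,t}=\sigma(h_{i,t})$ at every sample point, including those where $h_{i,t}$ vanishes. By Lemma~\ref{lem:neurons}(a), $\av a_i\sigma'_{i,t}\phi_i$ therefore differs from $\psi f_t$ on the sample by at most $\|\psi\|_\infty(C\delta+o(1))$. The claim follows from Lemma~\ref{lem:test} and $L_t\le Y^2$. \qed

\paragraph{Lemma~\ref{lem:drift}.}
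Let $\eta\in(0,1)$. Approximate $f^*$ within $\eta$ in $L^2(P)$ by a smooth function with values in $[0,Y]$, and add $\eta$. This gives a smooth $\bar f$ with $\eta\le\bar f\le Y+1$ and $\|\bar f-f^*\|_P\le2\eta$. Define
\[
\psi_x=\G(x,\cdot)/\bar f .
\]
By \eqref{eq:kernel} and \eqref{eq:algebra}, $c_1\le\psi_x\le C/\eta$ and $\|\psi_x\|_\Hil\le C\|1/\bar f\|_\Hil$ for all $x$. Since $\zeta=o(1)$, we have, uniformly in $x$,
\begin{equation}\label{eq:split}
\dot U_t(x)=\big\langle e_t,\psi_x(f_t-\bar f)\big\rangle_n-\langle e_t,\psi_xf_t\rangle_n+o(1).
\end{equation}
W.h.p.\ the functions $\psi_x(f_t-\bar f)$ lie in a fixed compact subset of $\Con$. By Lemma~\ref{lem:neurons}(c), the first term of \eqref{eq:split} equals, up to $o(1)$,
\[
\int\psi_x(f_t-f^*)(f_t-\bar f)\,dP\ge\frac12\int\psi_x(f_t-f^*)^2dP-\frac12\int\psi_x(f^*-\bar f)^2dP\ge c_1\Exc(f_t)-C\eta .
\]
By Lemma~\ref{lem:rescale} with $\delta=\eta^2$, the second term is at most $K(1+\ell_t)V_t+C\eta+o(1)$ in absolute value, where $K=C\eta^{-4\sbar}\|1/\bar f\|_\Hil$. Choose $\eta$ so that the two terms $C\eta$ sum to at most $c_1\epsilon/2$. If $f^*$ is $1$-Lipschitz, we can obtain $\bar f$ by mollifying at the scale $\eta$, and then $\|1/\bar f\|_\Hil\le C\eta^{-C_d}$. \qed

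\section{Proof of Theorem~\ref{thm:relu}}\label{app:relu}
Fix $\epsilon>0$, let $K$ be given by Lemma~\ref{lem:drift}, and put
\[
\nu=c_1\epsilon,\qquad\gamma=\nu/(2K),\qquad J=\lceil Y^2/\gamma\rceil .
\]
By Lemma~\ref{lem:neurons}(b) and \eqref{eq:length}, there is a constant $C_0$ such that, w.h.p.,
\begin{equation}\label{eq:sqrt}
\av\|h_{i,t}-h_{i,0}\|_\infty^2\le C_0\,t\qquad\text{for all }t\ge0 .
\end{equation}
We define deterministic times $0=t_0<t_1<\dots<t_J$. Given $t_j$, let
\[
B_j=K\big(1+Y\sqrt{t_j}\big)^2,\qquad
p_j=\PP\Big(a_1\ge a_{\max}/2,\ \min_\X g_1>a_{\max}B_j+1\Big).
\]
The support of a centered Gaussian measure is the closure of its RKHS \citep[Lemma 5.1]{vaart2008}, and $\Hil$ is dense in $\Con$. Hence $p_j>0$. Choose $t_{j+1}>t_j$ so large that
\begin{equation}\label{eq:next}
\frac{\nu t_{j+1}}2-B_j>\frac1{a_{\max}}\sqrt{\frac{8C_0t_{j+1}}{p_j}} .
\end{equation}
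Set $T=t_J$. By the LLN and Lemma~\ref{lem:neurons}(a), w.h.p.\ each of the sets
\[
I_j=\Big\{i:\ a_i\ge a_{\max}/2,\ \min_\X h_{i,0}>a_{\max}B_j\Big\},\qquad 0\le j<J,
\]
has at least $p_jm_2/2$ elements. We work on the event where this holds, together with \eqref{eq:sqrt}, the conclusion of Lemma~\ref{lem:drift}, $L_0\le Y^2$, and $|L_t-\Risk(f_t)|\le\epsilon$ for $t\le T$.

Suppose that $L_T>\Risk^*+3\epsilon$. Then $\Exc(f_t)\ge2\epsilon$ on $[0,T]$. Integrating Lemma~\ref{lem:drift} gives
\[
U_t\ge\nu t-\tfrac K2(1+\ell_t)^2\qquad\text{on $\X$, for }t\le T .
\]
The loss decreases by at most $Y^2$ in total, so $L_{t_j}-L_{t_{j+1}}\le\gamma$ for some $j<J$. By \eqref{eq:length}, $\ell_t\le Y\sqrt{t_j}+\sqrt{\gamma t}$ for all $t\in[0,t_{j+1}]$. Consequently,
\begin{equation}\label{eq:Ulower}
U_t\ge\nu t-B_j-K\gamma t=\nu t/2-B_j\qquad\text{on $\X$, for }t\le t_{j+1}.
\end{equation}
Let $i\in I_j$. If $\min_\X h_{i,t}$ vanished for the first time at some $t\le t_{j+1}$, then \eqref{eq:Ulower} would give $h_{i,t}=h_{i,0}+a_iU_t>0$ on $\X$, which is absurd. So $h_{i,t}-h_{i,0}=a_iU_t$ for all $i\in I_j$ and $t\le t_{j+1}$. Now \eqref{eq:sqrt} yields
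\[
\frac{p_j}2\Big(\frac{a_{\max}}2\Big)^2\|U_{t_{j+1}}\|_\infty^2\le C_0t_{j+1},
\]
which contradicts \eqref{eq:next} and \eqref{eq:Ulower}.

Thus, w.h.p., $L_T\le\Risk^*+3\epsilon$. For fixed $t\ge T$, monotonicity of the loss and Lemma~\ref{lem:neurons}(c) give $\Exc(f_t)\le4\epsilon$ w.h.p. It remains to replace $\epsilon$ by $\epsilon/4$. The time $T$ depends on $\D$ only through $K$, which proves the last assertion. \qed

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}
We use two classical facts about $H^s(\X)$ with $s>d/2$ \citep{birman1967, edmunds1996}. First, the ball of radius $R$ has a $\mu$-net for $\|\cdot\|_\infty$ with at most $\exp(C(R/\mu)^{d/s})$ elements. Second, the $j$th singular value of the embedding into $L^2(\X)$ is at most $Cj^{-s/d}$.

For an integer $N\ge1$, and small constants $c_2,c_3$ to be fixed in this order, put
\[
\mu_N=c_2\tau N^{-3/2},\qquad r_N=c_3\tau^{1+s/d}N^{d/2}.
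\]

\paragraph{Step 1: $g+v$ is rarely small.}
For $\xi\in[0,1/N)^d$, consider the grid $\xi+N^{-1}\{0,\dots,N-1\}^d$. Any values $(w_x)$ on this grid are interpolated by a sum $u$ of disjoint smooth bumps of width $1/N$. Interpolating between its $L^2$ and $H^\sbar$ norms gives $\|u\|_\Hil\le CN^{s-d/2}|w|=CN^{3/2}|w|$. Therefore
\[
|w|^2=\Big\langle u,\sum_xw_x\G(x,\cdot)\Big\rangle_\Hil\le CN^{3/2}|w|\Big(\sum_{x,x'}w_xw_{x'}\G(x,x')\Big)^{1/2}.
\]
So the covariance matrix of $g$ on the grid is at least $cN^{-3}I$. In particular, the joint density of any $q$ of these values is at most $(CN^{3/2})^q$.

Fix $v\in\Con$ and let $q=\lceil\tau N^d\rceil$. The probability that $|g+v|\le2\mu_N$ at $q$ or more grid points is at most
\[
\binom{N^d}q\big(C\mu_NN^{3/2}\big)^q\le(Cc_2)^q\le e^{-2\tau N^d},
\]
provided that $c_2$ is small. If $|\{|g+v|\le2\mu_N\}|>2\tau$, this event occurs for at least a fraction $\tau$ of the shifts $\xi$. By Fubini's theorem and Markov's inequality, that has probability at most $\tau^{-1}e^{-2\tau N^d}$.

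Since $(r_N/\mu_N)^{d/s}=(c_3/c_2)^{d/s}\tau N^d$, for small $c_3$ the ball of radius $r_N$ in $\Hil$ has a $\mu_N$-net with at most $e^{\tau N^d}$ elements. By a union bound, except with probability $\tau^{-1}e^{-\tau N^d}$,
\begin{equation}\label{eq:anti}
\big|\{|g+v|\le\mu_N\}\big|\le2\tau\qquad\text{whenever }\|v\|_\Hil\le r_N .
\end{equation}

\paragraph{Step 2: truncating $g$.}
There is an orthonormal basis $(\upsilon_j)$ of $\Hil$, orthogonal in $L^2(\X)$, with $\|\upsilon_j\|_{L^2}^2\le Cj^{-1-3/d}$. The Karhunen--Lo\`eve expansion reads $g=\sum_j\gamma_j\upsilon_j$ in $L^2(\X)$, with i.i.d.\ standard normal $\gamma_j$. By the chi-squared tail bound, except with probability $Ce^{-cN^d}$,
\begin{equation}\label{eq:chi}
\sum_{j\le J}\gamma_j^2\le2J\qquad\text{for all }J\ge N^d .
\end{equation}
On this event, for $J\ge N^d$, the partial sum $g^J=\sum_{j\le J}\gamma_j\upsilon_j$ has $\|g^J\|_\Hil^2\le2J$. Summing the tail over dyadic blocks gives $\|g-g^J\|_{L^2}^2\le CJ^{-3/d}$. With $J=\lceil C\tau^{-4d/3}N^d\rceil$ and $C$ large, we obtain
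\[
\|g-g^J\|_{L^2}\le\tau\mu_N,\qquad\|g^J\|_\Hil\le C\tau^{-2d/3}N^{d/2}.
\]

\paragraph{Step 3: choosing $N$.}
Let $N_0$ be the least positive integer such that \eqref{eq:anti} and \eqref{eq:chi} hold for all $N\ge N_0$. Put $Z_\tau(g)=N_0^{d/2}$. The two tail bounds give $\EE Z_\tau(g)^2\le C\tau^{-C_d}$. Given $v$, take the least $N\ge N_0$ with $r_N\ge\|v\|_\Hil$. Then $N^{d/2}\le Z_\tau(g)+C\tau^{-1-s/d}\|v\|_\Hil$. The choices $u=g^J+v$ and $\mu=\mu_N$ have the required properties. Letting $\tau\to0$ along a sequence proves the last assertion. \qed

\section{Proof of Lemma~\ref{lem:pop}}\label{app:pop}
Write $\tilde h_{i,t}=g_i+v_{i,t}$ and
\[
D_{i,t}=\sup_{\|\phi\|_\Hil\le1}\big|\langle e_t,\sigma'_{i,t}\phi\rangle_n-\langle f_t-f^*,\sigma'(\tilde h_{i,t})\phi\rangle_P\big| .
\]
By Lemma~\ref{lem:test} and the Cauchy--Schwarz inequality, it suffices to show that $\av a_{i,t}^2D_{i,t}^2=o(1)$. In this proof, $C_T$ may depend on $T$. W.h.p.\ $D_{i,t}\le C_T$, and \eqref{eq:gf} gives $|\dot W_{i,t}|\le C|a_{i,t}|$ and $|\dot a_{i,t}|\le C(\|h_{i,0}\|_\infty+|W_{i,t}-W_{i,0}|)$. By Gr\"onwall's inequality,
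\begin{equation}\label{eq:gronwall}
|a_{i,t}|+|W_{i,t}-W_{i,0}|\le C_T\big(1+\|h_{i,0}\|_\infty\big).
\end{equation}

Fix $\epsilon>0$. By inner regularity, there is a compact set $\K\subset\Con$ of paths that satisfy the last assertion of Lemma~\ref{lem:gauss}, such that $\EE[(1+\|g\|_\infty)^2\one_{g\notin\K}]\le\epsilon$. Let $\epsilon_n=(\av\|h_{i,0}-g_i\|_\infty^2)^{1/4}=o(1)$. Call $i$ \emph{typical} if $g_i\in\K$ and $\|h_{i,0}-g_i\|_\infty\le\epsilon_n$. The second condition fails for at most a fraction $\epsilon_n^2$ of the indices. By \eqref{eq:gronwall} and the LLN, the atypical indices contribute at most $C_T\epsilon+o(1)$ to $\av a_{i,t}^2D_{i,t}^2$.

For typical $i$, \eqref{eq:gronwall} places $\tilde h_{i,t}$ in the compact set $\K'$ obtained by adding a fixed closed ball of $\Hil$ to $\K$. It also gives $\|h_{i,t}-\tilde h_{i,t}\|_\infty=o(1)$, uniformly over such $i$. Every $h\in\K'$ has $P(h=0)=0$, because $P$ has a density. The functions $f_t$ and $\phi$ also range over fixed compact subsets of $\Con$.

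We claim that $D_{i,t}\to0$ uniformly over typical $i$ and $t\le T$, along any sequence of realizations on which the bounds above hold, $\zeta,\epsilon_n\to0$, and $\D_n\to\D$ weakly. Otherwise, choose indices, times and functions $\phi$ along which the difference stays away from zero. Pass to a subsequence on which $\tilde h_{i,t}$, $f_t$ and $\phi$ converge uniformly, to $h\in\K'$, $f$ and $\phi_\infty$. Then $h_{i,t}\to h$ uniformly as well. The two terms in $D_{i,t}$ are integrals against $\D_n$ and $\D$ of uniformly bounded functions. For each $\varrho>0$, both integrands converge uniformly on $\{|h|\ge\varrho\}$ to $(f-y)\sigma'(h)\phi_\infty$, which is continuous off $\{h=0\}$. Moreover,
\[
\limsup_n\D_n(|h|\le\varrho)\le P(|h|\le\varrho)\longrightarrow0\qquad\text{as }\varrho\to0 .
\]
So both terms converge to $\int(f-y)\sigma'(h)\phi_\infty\,d\D$, a contradiction. Hence $\av a_{i,t}^2D_{i,t}^2\le C_T\epsilon+o(1)$, and $\epsilon$ was arbitrary. \qed

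\section{Proof of Lemma~\ref{lem:cubes}}\label{app:cubes}
We use half-open dyadic subcubes $Q$ of $[0,1)^d$, and write $\lambda_Q$ for the side length. Put
\[
b_Q=\|u\|_{L^\infty(Q)},\qquad E_Q=\min_{\deg p<\sbar}\|u-p\|_{L^\infty(Q)},
\]
and let $p_Q$ be a minimizing polynomial.

\paragraph{Step 1: a square sum.}
We first recall the proof of the standard estimate
\begin{equation}\label{eq:square}
\sum_{Q\text{ dyadic}}E_Q^2\,\lambda_Q^{-3}\le C\|u\|_\Hil^2 .
\end{equation}
Extend $u$ to $H^s(\R^d)$. Let $u=\sum_{l\ge0}u_l$ be its Littlewood--Paley decomposition and $w_l=2^{ls}\|u_l\|_{L^2}$, so that $\sum_lw_l^2\le C\|u\|_\Hil^2$. If $F$ has frequencies at most $C2^l$, then
\[
\sum_{\lambda_Q=2^{-j}}\|F\|_{L^\infty(Q)}^2\le C2^{d\max\{j,l\}}\|F\|_{L^2}^2 ,
\]
by the Sobolev inequality on cubes of side $2^{-\max\{j,l\}}$ and Bernstein's inequality. On a cube of side $2^{-j}$, approximate each $u_l$ with $l\le j$ by a Taylor polynomial, with error at most $C2^{-j\sbar}\|D^\sbar u_l\|_{L^\infty(Q)}$. Approximate each $u_l$ with $l>j$ by zero. Since $s=d/2+3/2$,
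\[
\Big(2^{3j}\sum_{\lambda_Q=2^{-j}}E_Q^2\Big)^{1/2}\le C\sum_{l\le j}2^{-(j-l)(\sbar-s)}w_l+C\sum_{l>j}2^{-3(l-j)/2}w_l .
\]
Young's convolution inequality gives \eqref{eq:square}.

\paragraph{Step 2: the cubes.}
Call $Q$ \emph{good} if $E_Q<\theta^2b_Q$, and let $\Q$ consist of the maximal good cubes. By continuity, every point of $[0,1)^d$ where $u\ne0$ lies in a good cube. This proves (i). If $Q\in\Q$ has a parent $Q'$, then $Q'$ is not good, so $b_Q\le b_{Q'}\le\theta^{-2}E_{Q'}$. If $Q$ is the whole cube, then $b_Q\le C\|u\|_\Hil$. Each cube has $2^d$ children, so \eqref{eq:square} gives
\begin{equation}\label{eq:bsum}
\sum_{Q\in\Q}b_Q^2\,\lambda_Q^{-3}\le C\theta^{-4}\|u\|_\Hil^2 .
\end{equation}

\paragraph{Step 3: the functions.}
Fix a smooth $\Theta:\R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. For $Q\in\Q$, let $\varrho_Q$ be a smooth cutoff with values in $[0,1]$, supported in the interior of $Q$. We take it equal to $1$ at distance at least $\theta\lambda_Q$ from the complement of $Q$, with $|D^j\varrho_Q|\le C(\theta\lambda_Q)^{-j}$ for $j\le\sbar$. Define
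\[
\chi_Q=\varrho_Q\,\Theta\Big(\frac{p_Q}{\theta b_Q}\Big),\qquad\varphi_Q=\frac{\chi_Q}{\sigma'(p_Q)},
\]
with $\varphi_Q=0$ where $\chi_Q=0$. Note that $b_Q/2\le\|p_Q\|_{L^\infty(Q)}\le2b_Q$.

The Remez inequality of \citet{brudnyi1973} states that
\[
\|p\|_{L^\infty(Q)}\le\big(4d|Q|/|F|\big)^{\sbar}\|p\|_{L^\infty(F)}
\]
for every polynomial $p$ of degree at most $\sbar$ and every $F\subset Q$ of positive measure. Hence $|\{x\in Q:|p_Q(x)|\le2\theta b_Q\}|\le C\theta^{1/\sbar}|Q|$, which proves (ii).

For nonzero reals $h$ and $p$, we have $|\sigma'(h)-\sigma'(p)|\le C|h-p|/|p|$. This follows from the bound on $u\sigma''(u)$ if $|h-p|\le|p|/2$, and from $0\le\sigma'\le1$ otherwise. Where $\chi_Q(x)\ne0$, we have $|p_Q(x)|\ge\theta b_Q$ and $|h-p_Q(x)|\le|h-u(x)|+\theta^2b_Q$. This proves (iii).

\paragraph{Step 4: the norms.}
By Assumption~\ref{ass:leaky}, the derivatives of $y\mapsto\Theta(y)/\sigma'(\theta b_Qy)$ up to order $\sbar$ are bounded uniformly in $\theta b_Q$. Equivalence of norms on polynomials gives $|D^jp_Q|\le Cb_Q\lambda_Q^{-j}$ on $Q$. By the chain rule,
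\[
|D^j\chi_Q|+|D^j\varphi_Q|\le C(\theta\lambda_Q)^{-j},\qquad 0\le j\le\sbar .
\]
Let $F_j=\sum\tilde b_Q\varphi_Q$ and $\bar w_j^2=\sum b_Q^2\lambda_Q^{-3}$, where both sums run over the cubes of $\Q$ with side $2^{-j}$. The supports are disjoint and $\lambda_Q^d=\lambda_Q^{2s}\lambda_Q^{-3}$. Therefore
\[
\|F_j\|_{L^2}\le C2^{-js}\bar w_j,\qquad\|F_j\|_{H^\sbar}\le C\theta^{-\sbar}2^{j(\sbar-s)}\bar w_j .
\]
The $l$th Littlewood--Paley piece of $F_j$ thus satisfies
\[
2^{ls}\|(F_j)_l\|_{L^2}\le C\theta^{-\sbar}\min\big\{2^{(l-j)s},\,2^{(j-l)(\sbar-s)}\big\}\,\bar w_j .
\]
By Young's inequality and \eqref{eq:bsum}, $\sum_jF_j$ converges in $H^s(\R^d)$, and hence uniformly, with norm at most $C\theta^{-\sbar-2}\|u\|_\Hil$. The same argument applies to $\chi_Q$. This proves (iv). \qed

\section{Proof of Lemma~\ref{lem:synth}}\label{app:synth}
Put $\theta=\delta^{2\sbar}$, so that $\tau=\theta\delta^2$. Apply Lemma~\ref{lem:gauss} to each $g_i+v_i$ to obtain $u_i$ and $\mu_i$. Apply Lemma~\ref{lem:cubes} to each $u_i$ to obtain $\Q_i$, $b_{i,Q}$, $\chi_{i,Q}$ and $\varphi_{i,Q}$. Define the numbers $M=\av|a_i|\mu_i$ and $\eta=\max\{\delta,M/4\}$, and the functions
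\[
S=\av|a_i||h_i|,\qquad X=\av|a_i||h_i-u_i|,\qquad\Sigma=\av|a_i|\sum_{Q\in\Q_i}b_{i,Q}\one_Q .
\]
Then
\begin{equation}\label{eq:SX}
|f|\le S\le\Sigma+X\quad\text{a.e.},\qquad\int X\le\tau M\le4\tau\eta .
\end{equation}

\paragraph{Step 1: the set $F=\{\Sigma<\eta,\ |f|>2\delta\}$ has measure at most $8\tau$.}
By \eqref{eq:SX}, $|\{X>\eta\}|\le4\tau$, and a.e.\ on $F\cap\{X\le\eta\}$ we have $2\delta<S<2\eta$. If $\eta=\delta$, this is impossible. Otherwise it gives $S<M/2$. Now
\[
S\ge M-\av|a_i|\mu_i\one_{\{|h_i|\le\mu_i\}},
\]
and the subtracted function has integral at most $2\tau M$. Hence $|\{S<M/2\}|\le4\tau$.

\paragraph{Step 2: stopping at the level $\eta$.}
List the pairs $(i,Q)$ with $a_i\ne0$ and $Q\in\Q_i$ in order of non-increasing side length. There are finitely many pairs of each size. For a given pair, let $\Sigma_<$ be the part of $\Sigma$ contributed by the earlier pairs. Every earlier cube contains $Q$ or is disjoint from it, so $\Sigma_<$ is constant on $Q$. Using this constant value, define $\tilde b_{i,Q}\in[0,b_{i,Q}]$ by
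\[
\frac{|a_i|}{m_2}\tilde b_{i,Q}=\min\Big\{\Sigma_<+\frac{|a_i|}{m_2}b_{i,Q},\ \eta\Big\}-\min\{\Sigma_<,\ \eta\}.
\]
Put $\tilde b_{i,Q}=0$ if $a_i=0$. The sum telescopes at each point, so
\begin{equation}\label{eq:telescope}
\chi^*:=\frac{\min\{\Sigma,\eta\}}\eta=\frac1\eta\av|a_i|\sum_Q\tilde b_{i,Q}\one_Q .
\end{equation}

\paragraph{Step 3: the direction.}
Set
\[
\varphi_i=\frac1\eta\sum_Q\tilde b_{i,Q}\varphi_{i,Q},\qquad
\chi=\frac1\eta\av|a_i|\sum_Q\tilde b_{i,Q}\chi_{i,Q},\qquad
\phi_i=\sgn(a_i)\varphi_i+\frac{a_i}{A^2}(1-\chi).
\]
Let $B=C\theta^{-\sbar-2}\delta^{-1}\|\bu\|_\Hil$. By Lemma~\ref{lem:cubes}(iv), $\eta\ge\delta$ and the Cauchy--Schwarz inequality, $\av\|\varphi_i\|_\Hil^2\le B^2$ and $\|\chi\|_\Hil\le AB$. Hence
\[
\|\bphi\|_\Hil\le B+\|1-\chi\|_\Hil/A\le2B+C/A .
\]
The bound on $\|u_i\|_\Hil$ in Lemma~\ref{lem:gauss} turns this into the stated estimate.

\paragraph{Step 4: the function it produces.}
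We have $\omega=\omega_1+(1-\chi)q$, where
\[
\omega_1=\av|a_i|\sigma'(h_i)\varphi_i\in[0,1/\kappa],\qquad q=A^{-2}\av a_i^2\sigma'(h_i)\in[\kappa,1].
\]
Since $0\le\chi\le\chi^*\le1$, this gives $0\le\omega\le1+1/\kappa$. By Lemma~\ref{lem:cubes}(ii) and \eqref{eq:telescope},
\[
\int(\chi^*-\chi)\le C\theta^{1/\sbar}\int\chi^*\le C\delta^2 .
\]
By Lemma~\ref{lem:cubes}(iii), \eqref{eq:telescope}, $\tilde b_{i,Q}\le b_{i,Q}$ and the disjointness of the cubes in each $\Q_i$,
\[
|\omega_1-\chi|\le C\Big(\theta+\frac X{\theta\eta}\Big)\qquad\text{a.e.}
\]
By \eqref{eq:SX}, the right-hand side has integral at most $C\delta^2$. So $\omega$ is within $C\delta^2$ in $L^1(\X)$ of $\chi^*+(1-\chi^*)q$. This last function takes values in $[\kappa,1]$ and equals $1$ on $\{\Sigma\ge\eta\}$. Let $\omega^\circ$ be obtained by redefining it as $1$ on $F$. By Step 1, this changes it by at most $8\tau$ in $L^1(\X)$. \qed

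\section{Proof of Theorem~\ref{thm:leaky}}\label{app:leaky}
Let $\Exc_0=\Exc(0)$, so that $L_0=\Risk^*+\Exc_0+o(1)$ by Lemma~\ref{lem:neurons}(c). If $\Exc_0=0$, the theorem follows from the monotonicity of the loss. We assume that $\Exc_0>0$.

\paragraph{Step 1: an inequality at each time.}
We claim that for every $\epsilon>0$ there is $K_\epsilon$ such that, for every $T$, w.h.p.,
\begin{equation}\label{eq:key}
\Exc(f_t)\le\epsilon+K_\epsilon\big(1+\ell_t+A_t^{-1}\big)\big(V_t+o(1)\big)\qquad\text{for a.e.\ $t\le T$ with $A_t>0$.}
\end{equation}
Let $\bar f$ be smooth with $|\bar f|\le Y$, and let $\delta\in(0,1/4)$. Apply Lemma~\ref{lem:synth} to $(a_{i,t},v_{i,t})_i$. By the LLN for $Z_\tau(g_i)^2$, w.h.p.
\[
\|\bphi\|_\Hil\le C\delta^{-C_d}\big(1+\ell_t+A_t^{-1}\big).
\]
By Lemma~\ref{lem:neurons}(a), $\av a_{i,t}\sigma(g_i+v_{i,t})=f_t+o(1)$ uniformly on $\X$. So w.h.p.\ $\omega^\circ=1$ on $\{|f_t|>3\delta\}$. With $r=f_t-f^*$, we then have, pointwise,
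\[
r\,(f_t-\omega^\circ f^*)=\omega^\circ r^2+(1-\omega^\circ)\,rf_t\ge\kappa r^2-3\delta|r| .
\]
Let $\pi_P$ be the density of $P$, and put
\[
\varpi(\delta)=\inf_{\lambda\ge1}\Big(\lambda\delta^2+\int_{\{\pi_P>\lambda\}}\pi_P\Big).
\]
Then $\varpi(\delta)\ge\delta^2$, $\varpi(\delta)\to0$ as $\delta\to0$, and $\|\omega-\omega^\circ\|_P^2\le C\varpi(\delta)$. Integrate the pointwise inequality, replace $\omega^\circ f^*$ by $\omega\bar f$, and absorb the terms linear in $\|r\|_P$. This gives
\begin{equation}\label{eq:three}
\kappa\,\Exc(f_t)\le\langle r,f_t\rangle_P-\langle r,\omega\bar f\rangle_P+C\big(\varpi(\delta)+\|\bar f-f^*\|_P^2\big).
\end{equation}
By Lemma~\ref{lem:neurons}(c) and \eqref{eq:gf}--\eqref{eq:length},
\[
\langle r,f_t\rangle_P=-\beta_a^{-1}\av a_{i,t}\dot a_{i,t}+o(1)\le C(1+\ell_t)V_t+o(1).
\]
By Lemma~\ref{lem:pop} applied to $(\bar f\phi_i)_i$, and by \eqref{eq:algebra},
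\[
|\langle r,\omega\bar f\rangle_P|\le C\|\bar f\|_\Hil\|\bphi\|_\Hil\big(V_t+o(1)\big).
\]
Choosing $\delta$ and $\bar f$ so that the last term of \eqref{eq:three} is at most $\kappa\epsilon$ proves \eqref{eq:key}. If $\pi_P$ is bounded, $f^*$ is Lipschitz and $\epsilon\le1$, we may take $\delta=c_\D\sqrt\epsilon$ and mollify $f^*$ at the scale $\delta$. In that case $K_\epsilon\le C_\D\epsilon^{-C_d}$.

\paragraph{Step 2: the output weights do not collapse.}
By the LLN and \eqref{eq:length}, there is a constant $t_0>0$ such that w.h.p.\ $A_t\ge c$ and $\ell_t\le1$ on $[0,t_0]$. Suppose that $L_{t_0}>\Risk^*+\frac34\Exc_0$. Then $\Exc(f_t)\ge\frac34\Exc_0-o(1)$ on $[0,t_0]$. By \eqref{eq:key} with $\epsilon=\Exc_0/4$, w.h.p.\ $V_t\ge c_\D$ a.e.\ on this interval, and so $L_{t_0}\le L_0-c_\D^2t_0$.

Whether or not the supposition holds, we conclude that w.h.p.\ $L_{t_0}\le\Risk^*+\Exc_0-2c_\D$, with a new constant $c_\D$. Hence, w.h.p.,
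\[
\Exc_0-\langle f_t,f^*\rangle_P\le\Exc(f_t)\le\Exc_0-c_\D\qquad\text{for }t\in[t_0,T].
\]
It follows that $c_\D/Y\le\|f_t\|_\infty\le CA_t(1+\ell_t)$ on $[t_0,T]$. Thus, w.h.p., $A_t^{-1}\le C_\D(1+\ell_t)$ on all of $[0,T]$, and \eqref{eq:key} becomes
\begin{equation}\label{eq:key2}
\Exc(f_t)\le2\epsilon+C_\D K_\epsilon(1+\ell_t)V_t\qquad\text{for a.e.\ }t\le T .
\end{equation}

\paragraph{Step 3: integration in time.}
Let $\nu=\epsilon/(C_\D K_\epsilon)$ and $T=\nu^{-1}e^{2Y^2/\nu}$. We work on the event where \eqref{eq:key2} holds, $L_0\le Y^2$, and $|L_t-\Risk(f_t)|\le\epsilon$ on $[0,T]$. If $L_T>\Risk^*+4\epsilon$, then $(1+\ell_t)V_t\ge\nu$ for a.e.\ $t\le T$. Integration gives $(1+\ell_T)^2\ge1+2\nu T$, and therefore
\[
Y^2\ge\int_0^TV_t^2\,dt\ge\nu\int_0^T\frac{V_t}{1+\ell_t}\,dt=\nu\log(1+\ell_T)\ge\frac\nu2\log(1+2\nu T)>Y^2 .
\]
This contradiction shows that w.h.p.\ $L_T\le\Risk^*+4\epsilon$. For each fixed $t\ge T$, it follows that w.h.p.\ $\Exc(f_t)\le5\epsilon$. For a bounded density and a Lipschitz target, $T\le\exp(C_\D\epsilon^{-C_d})$ when $\epsilon\le1$. Solving for $\epsilon$ gives the stated rate for large $t$. For the remaining $t\ge2$, it follows from $L_t\le Y^2$ after enlarging $C_\D$. \qed

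\section{Proof of Theorem~\ref{thm:cons}}\label{app:cons}
By Theorem~\ref{thm:relu} or \ref{thm:leaky}, Lemma~\ref{lem:neurons}(c) and the monotonicity of the loss, for every $\epsilon>0$ we have w.h.p.\ $L_{T_n}\le\Risk^*+2\epsilon$. Clipping does not increase the training loss. So it suffices to show that the risk of $\clip f_{T_n}$ exceeds its training loss by at most a quantity that tends to zero in probability.

\paragraph{Case (a).}
Condition on the initialization, which is independent of the sample. W.h.p., $f_{T_n}$ belongs to
\[
\mathcal F=\big\{\av a_i\sigma(h_{i,0}+w_i\cdot\Phi):\ \av|w_i|^2\le Y^2T_n\big\}.
\]
For Rademacher signs $\varepsilon_k$, define
\[
\Delta_i=\sup_{0\le\lambda\le1,\ |w|\le1}\Big|\frac1n\sum_{k=1}^n\varepsilon_k\,\sigma\big(\lambda h_{i,0}(x_k)+w\cdot\Phi(x_k)\big)\Big| .
\]
By homogeneity, every $f\in\mathcal F$ satisfies
\[
\frac1n\sum_k\varepsilon_kf(x_k)\le a_{\max}\av(1+|w_i|)\Delta_i\le a_{\max}\big(1+Y\sqrt{T_n}\big)\big(\av\Delta_i^2\big)^{1/2}.
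\]
The contraction inequality for convex increasing functions of Rademacher suprema \citep[Theorem 4.12]{ledoux1991}, applied to the square, gives
\[
\EE_\varepsilon\Delta_i^2\le\frac8n\Big(\|h_{i,0}\|_\infty^2+\sup_x|\Phi(x)|^2\Big).
\]
So w.h.p.\ over the initialization, the Rademacher complexity of $\mathcal F$ is at most $C\sqrt{(1+T_n)/n}$, which tends to zero. The clipped loss is $2Y$-Lipschitz in the prediction. Symmetrization, contraction and Markov's inequality complete this case.

\paragraph{Case (b).}
By Lemma~\ref{lem:neurons}(b) and \eqref{eq:length}, w.h.p.\ $\|f_{T_n}\|_{1/2}\le C(1+T_n)$. Partition $\X\times[-Y,Y]$ into $N^{d+1}$ equal boxes $B$. The clipped loss is at most $2Y^2$, and it varies by at most $C(1+T_n)N^{-1/2}$ on each box. The generalization gap is therefore at most
\[
C(1+T_n)N^{-1/2}+2Y^2\sum_B|\D_n(B)-\D(B)| .
\]
The last sum has expectation at most $(N^{d+1}/n)^{1/2}$. Since $T_n=o(n^{1/(2d+2)})$, we can choose $N$ with $T_n^2/N\to0$ and $N^{d+1}/n\to0$. \qed

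\end{document}
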